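# Separating Penalty and Multiplier Methods for Matrix-Free Nonlinear Programming with Stochastic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what dual variables are worth for smooth nonconvex problems with stochastic equality constraints over a closed convex set. We assume mean-square smoothness, bounded second moments and a standard regularity condition. The number of constraints is unrestricted, and sampled Jacobians are accessed only through matrix-vector products.

In the worst case, every randomized algorithm needs $\Omega(\varepsilon^{-7/2})$ queries to approach an $\varepsilon$-feasible, $\varepsilon$-stationary point of a penalty function. This holds for every convex penalty chosen in advance and all penalty parameters, even when function values are exact. In contrast, a single-loop augmented Lagrangian method with dual *descent* steps finds an $\varepsilon$-stationary primal-dual pair with $\widetilde O(\varepsilon^{-3})$ queries, even when values are noisy.

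More generally, suppose that values are exact and the argument of the penalty may be shifted by $\tau\varepsilon$, where $\tau\in[0,1]$. Then the optimal complexity for the quadratic penalty is $\varepsilon^{-3}/\max\{\tau,\sqrt\varepsilon\}$ up to logarithmic factors, and no convex penalty does better.

## 1 Introduction

The method of multipliers [9, 16] differs from a penalty method by carrying a dual variable. Classical local theory favors it [3], but worst-case theory for nonconvex problems has been less conclusive. We study this question for the template

$$\min_{x\in X} f(x)\quad\text{subject to}\quad c(x)=0. \tag{1.1}$$

Here $X\subseteq\mathbb R^d$ is closed and convex. The functions $f:\mathbb R^d\to\mathbb R$ and $c:\mathbb R^d\to\mathbb R^m$ are continuously differentiable, possibly nonconvex, and known through samples.

Alacaoglu and Wright [1] proved an $\widetilde O(\varepsilon^{-5})$ bound for a single-loop quadratic penalty method, and obtained the same bound after adding small dual steps. They observed that nonasymptotic analyses had not captured the advantages of dual updates. This leaves open whether such an advantage exists. A better penalty function, or a better algorithm for minimizing it, might already be optimal. We show that this is not so when Jacobians are accessed through products, as they are by the algorithm of [1].

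**First-order stationarity.** Define
$$R(x,\lambda):=\mathsf d\big(\nabla f(x)+\nabla c(x)^\top\lambda,\,-N_X(x)\big).$$
A pair $(x,\lambda)\in X\times\mathbb R^m$ is *$\varepsilon$-stationary* if $R(x,\lambda)\le\varepsilon$ and $\|c(x)\|\le\varepsilon$.

**Penalties and shifts.** Up to a constant, the augmented Lagrangian with dual variable $y$ is $f(x)+\frac\rho2\|c(x)+y/\rho\|^2$. A dual variable is therefore a shift in the argument of the penalty [16].

Let $\mathcal P$ be a family of convex functions $\mathbb R^m\to\mathbb R$, and let $\tau\in[0,1]$. We call $x$ *$(\varepsilon,\tau)$-certified* if $(x,\lambda)$ is $\varepsilon$-stationary for some

$$\lambda\in\rho\,\partial P(c(x)+e),\qquad P\in\mathcal P,\quad\rho\ge0,\quad\|e\|\le\tau\varepsilon. \tag{1.2}$$

The family is fixed in advance, but $P$, $\rho$ and $e$ may be chosen after the run.

**Three cases.**

1. For $\tau=0$, a certified point is an $\varepsilon$-feasible, $\varepsilon$-stationary point of $f+\rho P\circ c$ on $X$. This covers quadratic, Huber, and exact $\ell_1$, $\ell_2$ and $\ell_\infty$ penalties. The guarantee for the penalty method of [1] has this form.
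2. For $0<\tau<1$, the dual variable is small. With a quadratic penalty and $\rho=1/\varepsilon$, the restriction is $\|y\|\le\tau$.
3. For $\tau=1$ and $\|\cdot\|\in\mathcal P$, every $\varepsilon$-stationary pair qualifies. To see this, take $e=-c(x)$ and $\rho=\|\lambda\|$.

**Oracle model.** Let $\tilde\nabla f(x,\xi)$, $\tilde c(x,\xi)$ and $\tilde\nabla c(x,\xi)$ be unbiased for $\nabla f(x)$, $c(x)$ and $\nabla c(x)$. Let $\xi_1,\xi_2,\dots$ be i.i.d. A *query* specifies $x\in X$, vectors $v,v'$ and an index $i$. It returns

$$\tilde\nabla f(x,\xi_i),\qquad\tilde c(x,\xi_i),\qquad\tilde\nabla c(x,\xi_i)^\top v,\qquad\tilde\nabla c(x,\xi_i)v'.$$

Samples may be reused. This is the information supplied by a constant number of automatic differentiation passes. The oracle *with exact values* also returns $f(x)$ and $c(x)$.

We assume that there are $M\ge1$ and $\delta\in(0,1]$ such that, for all $x,x'\in X$ and all unit vectors $v$, each map $G\in\{\tilde\nabla f,\ \tilde c,\ \tilde\nabla c^\top v\}$ satisfies

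$$\mathbb E\|G(x,\xi)-G(x',\xi)\|^2\le M^2\|x-x'\|^2, \tag{A1}$$

$$\mathbb E\|G(x,\xi)\|^2\le M^2,\qquad f(x_0)-\inf_Xf\le M, \tag{A2}$$

where $x_0\in X$ is the starting point. We also assume

$$\mathsf d\big(\nabla c(x)^\top c(x),-N_X(x)\big)\ge\delta\|c(x)\|. \tag{A3}$$

These are dimension-free, second-moment versions of the assumptions in [1]. Our upper bounds use (A3) only at the iterates.

**Algorithmic approaches and contributions.** The main result, Theorem 2.1, is a lower bound of $\Omega(\varepsilon^{-3}/\max\{\tau,\sqrt\varepsilon\})$ queries for approaching a certified point. Theorems 3.1 and 4.1 match it with single-loop algorithms. Under (A1)–(A3), with exact values and in the worst case over $d$ and $m$, we obtain the following.

| Target | Lower bound | Upper bound |
|---|---|---|
| Penalty, or shift with $\tau\le\sqrt\varepsilon$ | $\Omega(\varepsilon^{-7/2})$ | $O(\varepsilon^{-7/2})$ |
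| Shift with $\sqrt\varepsilon\le\tau\le1$ | $\Omega(\varepsilon^{-3}/\tau)$ | $\widetilde O(\varepsilon^{-3}/\tau)$ |
| Any $\varepsilon$-stationary pair | $\Omega(\varepsilon^{-3})$ | $\widetilde O(\varepsilon^{-3})$, also with noisy values |

The lower bounds hold for every convex penalty, and the upper bounds produce certificates for the quadratic penalty.

The exponents have a simple explanation. The multiplier of a penalty method can turn through a right angle while $f$ decreases by only $\varepsilon^{3/2}$. After each turn, $\nabla c^\top\lambda$ must be estimated again, which costs $\varepsilon^{-2}$ products. A dual descent update makes each turn consume order $\tau\varepsilon$ of a bounded potential, so fewer turns can occur.

### 1.1 Related Works

**Deterministic constraints.** The regularity condition (A3) is used in [10, 12, 17]. The augmented Lagrangian bounds of [10] have the same order as the penalty bounds of [12]. For a stochastic objective and deterministic constraints, Lu, Mei and Xiao [14] attain $\widetilde O(\varepsilon^{-3})$ with a quadratic penalty. This exponent is optimal even without constraints [2], so penalties lose nothing in that setting. A fixed-penalty method with classical multiplier updates is analyzed in [13].

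**Stochastic constraints.** The bounds in [1, 11] are of order $\varepsilon^{-5}$. Shi and Wang [18] use $\widetilde O(\varepsilon^{-3})$ gradients and $\widetilde O(\varepsilon^{-5})$ constraint values. Curtis, Guo and Robinson [6] track constraint values recursively, as we do, and obtain $\widetilde O(\varepsilon^{-6})$ under weaker smoothness.

The closest upper bound is the $O(\varepsilon^{-3})$ result of Cui, Shi, Wang and Xiao [5]. It requires $X=\mathbb R^d$, Lipschitz Hessians and uniformly full-rank Jacobians. It also uses entire Jacobian estimates and their pseudoinverses. Theorem 3.1 needs none of these.

**Lower bounds and techniques.** A quadratic penalty problem is a special nonconvex–strongly-concave minimax problem. Lower bounds for the general minimax class under mean-square smoothness appear in [20, 23]. Our bound concerns Lagrangians satisfying (A3), and it covers arbitrary convex penalties.

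The construction uses a chain as in Carmon et al. [4], a change of measure for matrix-vector queries in the spirit of [19], and Milman's proof of Dvoretzky's theorem [15]. Dual descent, and its analysis through a regularized augmented Lagrangian, are due to Sun and Sun [21] in the deterministic setting. Our estimators combine STORM [7] with the multiple time scales of nested variance reduction [24]. We use the decrease produced by dual descent to pay for the variance at each scale.

**Notation.** Norms are Euclidean or spectral. We write $\mathsf d$ for distance, $N_X$ for the normal cone, $\Pi$ for projection and $\mathbf e_j$ for coordinate vectors. Constants $C$ may change from line to line. They are absolute in Section 2 and Appendix B, and depend only on $M,\delta$ elsewhere.

## 2 Penalty Functions: The Lower Bound

### 2.1 Instance and the Main Result

**Theorem 2.1.** *There are absolute constants $M_0,c_0,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\tau\in[0,1]$ and $m\ge\varepsilon^{-9}$. Let $\mathcal P$ consist of at most $\exp(\sqrt m)$ convex functions on $\mathbb R^m$. Consider any randomized algorithm that makes at most*

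$$T\le\frac{c_0\,\varepsilon^{-3}}{\max\{\tau,\sqrt\varepsilon\}}$$

*queries to the oracle with exact values.*

*Then there is an instance of (1.1) with $m$ constraints and compact $X\subset\mathbb R^{3m+1}$ that satisfies (A1)–(A3) with $M=M_0$ and $\delta=1/\sqrt2$. On this instance, with probability at least $3/4$, the output is at distance more than $1/2$ from every $(\varepsilon,\tau)$-certified point.*

**Remark 2.2.** Because the conclusion bounds a distance, it also covers guarantees of the form "the output is near a certified point", which are customary for nonsmooth penalties.

The theorem concerns the multiplier supplied by the penalty. It does not exclude that an iterate of a penalty method is stationary with some other multiplier. The proof relies on product access, on a large $m$, and on the presence of $X$.

We now define the instance. Replacing $\tau$ by $\max\{\tau,\sqrt\varepsilon\}$ only enlarges the certified set, so assume $\tau\ge\sqrt\varepsilon$. Throughout the lower bound, $\varepsilon$ is below a sufficiently small absolute constant. Set

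$$r=\sqrt\varepsilon,\qquad N=\lceil1/(\varepsilon\tau)\rceil,\qquad\gamma=4\varepsilon\tau,\qquad b=500\gamma,\qquad a=3\cdot10^5\varepsilon.$$

These choices give

$$b+\varepsilon\le a/100,\qquad9a\varepsilon^2\le b^2,\qquad2a\varepsilon\le b,\qquad a\le1/2. \tag{2.1}$$

The variable is $x=(q,z,s,t)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^m\times\mathbb R$. We take $x_0=0$ and

$$X=\{\|q\|\le\tau\}\times\Big\{z\in[0,r]^m:\sum_jz_j\le(N+1)r\Big\}\times\{\|s\|\le t\le1\}.$$

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,\frac14]$, equals $1$ on $[\frac12,\infty)$, and has $\sigma'\le5$. Let $\psi(u)=\int_0^u\sigma$.

The instance depends on orthogonal matrices $A,U$ and distinct labels $j_0,\dots,j_N\in\{1,\dots,m\}$. Put $Q_i=(Aq)_{j_i}/\tau$ for $0\le i\le N$. For $1\le i\le N$, put $Z_i=z_{j_i}/r$ and $\vartheta_i=\frac\pi2\sigma(Z_i-\frac14)$. With $\vartheta_{N+1}=0$, define the unit vector

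$$w(z)=\sum_{i=0}^N\sin\vartheta_1\cdots\sin\vartheta_i\,\cos\vartheta_{i+1}\;\mathbf e_{j_i}.$$

The objective and constraints are

$$f(x)=t-\sum_{i=1}^N\big[\gamma\,\sigma(Q_{i-1})Z_i+25b\,\psi(Z_i)\big],\qquad c(x)=U\Big(aw(z)-\frac b\tau Aq-s\Big). \tag{2.2}$$

The objective has no noise. A constraint sample is $\tilde c(x,W)=c(x)+UWq$, and $\tilde\nabla c$ is its Jacobian. The $m\times m$ matrix $W$ has independent $\mathcal N(0,1/m)$ entries, conditioned on $\|W\|\le3$.

### 2.2 Analysis

**Lemma 2.3.** *For all $A,U$ and all labels, the instance satisfies (A1)–(A3) with an absolute constant $M_0$ and $\delta=1/\sqrt2$.*

The rotation $U$ makes every penalty in $\mathcal P$ look radial on sparse vectors. Subtract constants so that each $P\in\mathcal P$ has minimum zero on the ball of radius $2\varepsilon$. Define

$$\Psi_{P,\rho}(p)=\min_{\|c'\|\le2\varepsilon}\big\{\|p-c'\|+\rho P(c')\big\}.$$

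**Lemma 2.4.** *There is an orthogonal $U$ such that $|\Psi_{P,\rho}(Up)-\Psi_{P,\rho}(Up')|\le\varepsilon^2$ for all $P\in\mathcal P$, all $\rho\ge0$, and all $(N+1)$-sparse vectors $p,p'$ of norm $\sqrt{a^2+b^2}$.*

We fix this $U$ from now on.

**Lemma 2.5.** *For all $A$ and all labels, every $(\varepsilon,\tau)$-certified point has $Z_1=\dots=Z_N=1$.*

Say that a query *hits* row $j$ if $(Aq)_j>\tau/4$.

**Lemma 2.6.** *Let $A$ be Haar distributed and independent of the labels, and let the noise matrices be unconditioned Gaussians. If $1\le H\le m/2$ and $T\le m/128$, then $T$ queries hit at least $H$ distinct rows with probability at most $C(\varepsilon^2T+1/m)/H$.*

*Proof sketch of Theorem 2.1.* With random labels, the algorithm is unlikely to find $j_{i+1}$ before it hits row $j_i$. By Lemma 2.5, it must find a constant fraction of the $N$ labels to approach a certified point. By Lemma 2.6, each hit costs order $\varepsilon^{-2}$ queries. Full proofs are in Appendix B. ∎

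## 3 Dual Updates: The Upper Bound

### 3.1 Algorithm and the Main Result

Fix $\tau\in(0,1]$. The choice $\tau=1$ gives the best rate. Let $B$ be the ball of radius $\Lambda=4M/\delta$ centered at $0\in\mathbb R^m$. Set

$$\mu_k=(\tau k+8)^{-1/3},\qquad\alpha_k=\tau\mu_k^2,\qquad\ell_k=1+\log_2(1/\alpha_k),\qquad\eta_k=\bar\eta\,\tau\mu_k/\ell_k^3.$$

The penalty parameter is $1/\mu_k$. For $j=0,1,\dots$, define rates and weights

$$\theta_k^j=\max\{2^{-j},\alpha_k\},\qquad\omega_j=\frac{\tau}{4(j+1)(j+2)},$$

and let $\theta_k^\infty=\alpha_k$. Note that $\sum_j\omega_j=\tau/4$.

The algorithm keeps a moving average $\bar\lambda_k^j$ of the multipliers at each rate. These averages split $\lambda_k$ into a sum of pieces:

$$\Delta_k^0=\lambda_k-\bar\lambda_k^0,\qquad\Delta_k^j=\bar\lambda_k^{j-1}-\bar\lambda_k^j\quad(1\le j<\infty),\qquad\Delta_k^\infty=\bar\lambda_k^\infty.$$

For finite $j$, write $G_k^j(\xi)=\tilde\nabla c(x_k,\xi)^\top\Delta_k^j$. For the last piece, write $G_k^\infty(\xi)=\tilde\nabla f(x_k,\xi)+\tilde\nabla c(x_k,\xi)^\top\Delta_k^\infty$.

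> **Algorithm 1: Linearized augmented Lagrangian method with dual descent**
>
> Sample $\zeta_0$. Set $u_0=\tilde c(x_0,\zeta_0)$, $y_0=0$, $\lambda_0=\Pi_B(u_0/\mu_0)$, and $\bar\lambda_0^j=0$, $g_0^j=0$ for all $j\le\infty$.
>
> For $k=0,1,\dots$:
>
> 1. $x_{k+1}=\Pi_X(x_k-\eta_kg_k)$, where $g_k=\sum_{j\le\infty}g_k^j$.
> 2. $\bar\lambda_{k+1}^j=\bar\lambda_k^j+\theta_k^j(\lambda_k-\bar\lambda_k^j)$ for all $j$, and $y_{k+1}=-\sum_{j<\infty}\omega_j\bar\lambda_{k+1}^j$.
> 3. With a fresh sample $\zeta$, set $u_{k+1}=\tilde c(x_{k+1},\zeta)+(1-\alpha_k)(u_k-\tilde c(x_k,\zeta))$.
> 4. $\lambda_{k+1}=\Pi_B(y_{k+1}+u_{k+1}/\mu_{k+1})$.
> 5. With a fresh sample $\xi$, set $g_{k+1}^j=G_{k+1}^j(\xi)+(1-\theta_k^j)(g_k^j-G_k^j(\xi))$ for all $j$.

Only logarithmically many levels are distinct. Let $J_k=\lceil\log_2(1/\alpha_k)\rceil\le\ell_k$. Through iteration $k$, all averages with $j\ge J_k$ equal $\bar\lambda^\infty$. Hence $\Delta^j$ and $g^j$ vanish for $J_k<j<\infty$.

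Iteration $k$ therefore uses two samples, one projection onto $X$, and $O(\ell_k)$ queries and stored vectors. For fixed $\tau$, no parameter depends on $\varepsilon$.

**Theorem 3.1.** *Let (A1)–(A3) hold. There are $\bar\eta,C>0$, depending only on $M$ and $\delta$, such that for every $K\ge1/\tau$ and $\hat k$ uniform on $\{0,\dots,K-1\}$,*

$$\mathbb E\big[R(x_{\hat k+1},\lambda_{\hat k})^2+\|c(x_{\hat k+1})\|^2\big]\le C\ell_K^4(\tau K)^{-2/3}.$$

*If $\tilde c=c$, then $\lambda_{\hat k}$ is a nonnegative multiple of $c(x_{\hat k+1})+e$, where $\mathbb E\|e/\tau\|^2$ obeys the same bound.*

**Remark 3.2.** The dual variable $y_k$ moves against the current multiplier, and our proof depends on this sign. We do not determine whether classical dual ascent can attain the same rate.

### 3.2 Analysis

Let $\varphi_\mu(u)=\max_{\lambda\in B}\{\langle\lambda,u\rangle-\frac\mu2\|\lambda\|^2\}$. The potential is

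$$Y_k=f(x_k)+\varphi_{\mu_k}(u_k+\mu_ky_k)+\frac{\mu_k}2\sum_{j<\infty}\omega_j\|\bar\lambda_k^j\|^2.$$

We measure primal and dual movement by

$$S_k=\mathbb E\|x_{k+1}-x_k\|^2,\qquad D_k^j=\theta_k^j\,\mathbb E\|\lambda_k-\bar\lambda_k^j\|^2,\qquad\mathcal D_k=\frac{S_k}{\eta_k}+\mu_k\sum_{j<\infty}\omega_jD_k^j.$$

The estimation errors are

$$\mathcal E_k=\mathbb E\|g_k-\nabla f(x_k)-\nabla c(x_k)^\top\lambda_k\|^2,\qquad\mathcal U_k=\mathbb E\|u_k-c(x_k)\|^2.$$

In the next two lemmas, $\bar\eta\le1$ is sufficiently small and $C$ does not depend on it.

**Lemma 3.3.** *Under (A1)–(A2),*

$$\mathbb EY_{k+1}\le\mathbb EY_k-\tfrac14\mathcal D_k+\tfrac12\eta_k\mathcal E_k+C\big(\tau\mu_k\mathcal U_k+\tau\mu_k^3+\mu_k-\mu_{k+1}\big).$$

**Lemma 3.4.** *Under (A1)–(A2),*

$$\sum_{k<K}\big(\eta_k\mathcal E_k+\tau\mu_k\mathcal U_k\big)\le C\ell_K+C\bar\eta\sum_{k<K}\mathcal D_k.$$

*Proof sketch of Theorem 3.1.* For small $\bar\eta$, the decrease in Lemma 3.3 absorbs the errors in Lemma 3.4. Thus $\sum_{k<K}\mathcal D_k=O(\ell_K)$. Stationarity follows from the projection step, and feasibility follows from (A3). Full proofs are in Appendix C. ∎

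## 4 Extensions

### 4.1 An Optimal Penalty Method

The exponent $7/2$ can be attained without a dual variable. Suppose values are exact. Set

$$\mu=\varepsilon,\qquad\alpha=\varepsilon^2,\qquad\eta=\bar\eta\varepsilon^{3/2},\qquad K=\lceil\varepsilon^{-7/2}\rceil.$$

Define $\lambda(x)=\Pi_B(c(x)/\mu)$ and $G(x,\xi)=\tilde\nabla f(x,\xi)+\tilde\nabla c(x,\xi)^\top\lambda(x)$. Let $g_0$ be the average of $\lceil\varepsilon^{-2}\rceil$ samples of $G(x_0,\cdot)$. With a fresh sample $\xi$ at each step, iterate

$$x_{k+1}=\Pi_X(x_k-\eta g_k),\qquad g_{k+1}=G(x_{k+1},\xi)+(1-\alpha)(g_k-G(x_k,\xi)). \tag{4.1}$$

This is the penalty iteration of [1] with exact values, a truncated multiplier and different parameters.

**Theorem 4.1.** *Let (A1)–(A3) hold, and let $\bar\eta$ and $\varepsilon$ be sufficiently small in terms of $M,\delta$, with $\bar\eta$ fixed. For $\hat k$ uniform on $\{0,\dots,K-1\}$, the point $\bar x=x_{\hat k+1}$ generated by (4.1) satisfies*

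$$\mathbb E\big[R(\bar x,\lambda(\bar x))^2+\|c(\bar x)\|^2\big]\le C\varepsilon^2.$$

### 4.2 All Shift Sizes

**Corollary 4.2.** *Fix $M\ge M_0$ and $\delta\le1/\sqrt2$. For each $m$, let $\mathcal P$ contain $\frac12\|\cdot\|^2$ and have at most $\exp(\sqrt m)$ members. Consider all instances satisfying (A1)–(A3), in all dimensions, with exact values. As $\varepsilon\to0$, the worst-case number of queries needed to find an $(\varepsilon,\tau)$-certified point with probability $3/4$ is*

$$\widetilde\Theta\big(\varepsilon^{-3}/\max\{\tau,\sqrt\varepsilon\}\big).$$

*There is no logarithmic factor when $\tau\le\sqrt\varepsilon$.*

*Proof.* The lower bound is Theorem 2.1. For $\tau>\sqrt\varepsilon$, apply Markov's inequality to Theorem 3.1 with $\tilde c=c$. For $\tau\le\sqrt\varepsilon$, apply it to Theorem 4.1 at accuracy $\varepsilon/C$, noting that $\lambda(\bar x)$ is a nonnegative multiple of $c(\bar x)$. ∎

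## A Preliminaries

We use three standard facts.

- **(F1)** If $g$ is $1$-Lipschitz on the unit sphere of $\mathbb R^n$, then under the uniform distribution $\mathbb P(|g-\mathbb Eg|\ge t)\le2\exp(-c_1nt^2)$, with $c_1>0$ absolute [22, Section 5.1].
- **(F2)** An $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries has norm above $3$ with probability at most $\exp(-m/2)$ [8].
- **(F3)** For every event $F$, we have $\mathbb P(F)\log(1/\mathbb P_0(F))\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2$. This follows from data processing applied to the indicator of $F$.

By Jensen's inequality, $\nabla f$, $c$ and $\nabla c$ are bounded by $M$ and are $M$-Lipschitz on $X$. For $\lambda\in B$, the function $f+\langle\lambda,c\rangle$ is therefore $L$-smooth with $L=M(1+\Lambda)$. The function $\varphi_\mu$ is nonnegative, $\Lambda$-Lipschitz and $\mu^{-1}$-smooth, with gradient $\Pi_B(u/\mu)$.

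**Lemma A.1.** *Suppose $p_k,v_k\ge0$ and $p_{k+1}\le(1-\theta_k)p_k+v_k$, where $\theta_k\in(0,1]$ and $\theta_{k+1}^{-1}\le\theta_k^{-1}+\frac12$. For nonincreasing positive weights $\nu_k$,*

$$\sum_{k<K}\nu_kp_k\le\frac{2\nu_0p_0}{\theta_0}+3\sum_{k<K}\frac{\nu_kv_k}{\theta_k}.$$

*Proof.* Sum the inequalities

$$\frac{\nu_{k+1}p_{k+1}}{\theta_{k+1}}\le\nu_k\Big(\frac1{\theta_k}+\frac12\Big)\big((1-\theta_k)p_k+v_k\big)\le\frac{\nu_kp_k}{\theta_k}-\frac{\nu_kp_k}2+\frac{3\nu_kv_k}{2\theta_k}.\qquad∎$$

**Lemma A.2.** *If $x\in X$ and $\lambda=\Pi_B((c(x)+e)/\mu)$, then $\|c(x)\|\le C(\mu+\|e\|+R(x,\lambda))$.*

*Proof.* If $\|\lambda\|<\Lambda$, then $\|c(x)\|\le\mu\Lambda+\|e\|$. If $R(x,\lambda)>M$, use $\|c(x)\|\le M$.

In the remaining case, $\|\lambda\|=\Lambda$ and $\mathsf d(\nabla c(x)^\top\lambda,-N_X(x))\le2M=\frac\delta2\|\lambda\|$. The vector $c(x)+e$ is a positive multiple of $\lambda$, and $N_X(x)$ is a cone. Hence (A3) gives

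$$\delta\|c(x)\|\le\tfrac\delta2\|c(x)+e\|+M\|e\|.$$

It follows that $\|c(x)\|\le(1+2M/\delta)\|e\|$. ∎

## B Penalty Functions: The Lower Bound

### B.1 Regularity of the instance

*Proof of Lemma 2.3.* We first bound the derivatives of $w$ with respect to the angles. Put $w^{N+1}=\mathbf e_{j_N}$ and, for $1\le i\le N$,

$$w^i=\cos\vartheta_i\,\mathbf e_{j_{i-1}}+\sin\vartheta_i\,w^{i+1},\qquad v^i=-\sin\vartheta_i\,\mathbf e_{j_{i-1}}+\cos\vartheta_i\,w^{i+1},\qquad p_i=\prod_{l<i}\sin\vartheta_l.$$

Then $w=w^1$, the $w^i$ are unit vectors, and the $v^i$ are orthonormal and orthogonal to $w$. Differentiation gives

$$\partial_iw=p_iv^i,\qquad\partial_i^2w=-p_iw^i,\qquad\partial_l\partial_iw=(\partial_lp_i)v^i\quad(l<i).$$

Moreover $\|\nabla p_i\|^2\le\prod_{l<i}(\cos^2\vartheta_l+\sin^2\vartheta_l)=1$. Therefore $\|Dw[u]\|\le\|u\|$ and $\|D^2w[u,u]\|\le3\|u\|^2$. By the chain rule, the first two derivatives of $aw(z)$ are bounded by $Ca/r$ and $Ca/r^2$. Since $b/\tau=2000\varepsilon$ and $\|W\|\le3$, every sample $\tilde c$ and its first two derivatives are bounded on $X$ by an absolute constant.

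The sum in (2.2) is separable over the pairs $(Q_{i-1},Z_i)$. The linear map from $(q,z)$ to these pairs has norm at most $1/r$. The value, gradient and Hessian of the sum are thus bounded by $C\gamma N$, $C\gamma\sqrt N/r$ and $C\gamma/r^2$. All three are $O(1)$, which proves (A1) and (A2).

For (A3), let $h=aw-(b/\tau)Aq$ and $x'=(q,z,h,\max\{t,\|h\|\})\in X$. Then

$$\|x'-x\|\le\sqrt2\,\|c(x)\|,\qquad\langle\nabla c(x)^\top c(x),x'-x\rangle=-\|c(x)\|^2.$$

Every $n\in N_X(x)$ has $\langle n,x'-x\rangle\le0$. Hence $\|\nabla c(x)^\top c(x)+n\|\ge\|c(x)\|/\sqrt2$. ∎

### B.2 Choice of the rotation

*Proof of Lemma 2.4.* Let $\mathbb S$ be the sphere of radius $\sqrt{a^2+b^2}\le1$. Each $\Psi_{P,\rho}$ is $1$-Lipschitz and lies within $2\varepsilon$ of $\|\cdot\|$. It is continuous and nondecreasing in $\rho$. Define $\Psi_{P,\infty}$ as the pointwise limit.

The mean of $\Psi_{P,\rho}$ over $\mathbb S$ is continuous and nondecreasing on $[0,\infty]$, and it varies by at most $4\varepsilon$. For each $P$, choose a grid of at most $20/\varepsilon+2$ values of $\rho$, including $0$ and $\infty$, whose consecutive means differ by at most $\varepsilon^2/5$.

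The $(N+1)$-sparse points of $\mathbb S$ have an $\varepsilon^2/5$-net of size at most $(15m/\varepsilon^2)^{N+1}$. Draw $U$ from Haar measure. By (F1), the probability that some grid function deviates from its mean by more than $\varepsilon^2/5$ at some rotated net point is at most

$$2\exp(\sqrt m)\,(20/\varepsilon+2)\,(15m/\varepsilon^2)^{N+1}\exp(-c_1m\varepsilon^4/25).$$

This is less than one for small $\varepsilon$, because $m\varepsilon^4\ge m^{5/9}$ and $N+1\le3m^{1/6}$.

Fix $U$ outside this event. At every rotated sparse point of $\mathbb S$, each grid function is within $2\varepsilon^2/5$ of its mean. Bracketing an arbitrary $\rho$ between consecutive grid values confines $\Psi_{P,\rho}$ on these points to an interval of length $\varepsilon^2$. ∎

### B.3 Certified points

*Proof of Lemma 2.5.* Let $x$ be certified by $P,\rho,e$, and write its multiplier as $U\lambda$. Put $\mathcal L=f+\langle U\lambda,c\rangle$. Since $X$ is a product, each of its three blocks has stationarity residual at most $\varepsilon$.

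*Step 1: the multiplier is close to $w$.* By (2.1), $\|s-aw\|\le b+\varepsilon\le a/100$. Thus $0.99a\le\|s\|<1$, and $\hat s=s/\|s\|$ satisfies $\|\hat s-w\|\le1/50$.

The gradient of $\mathcal L$ in $(s,t)$ is $(-\lambda,1)$. If $\|s\|<t$, the normal cone of this block lies in $\{0\}\times\mathbb R_+$, and the residual is at least $1$. So $t=\|s\|$, and the normal cone is $\mathbb R_+(\hat s,-1)$. It follows that

$$\|\lambda-\hat s\|\le2\varepsilon,\qquad\|\lambda-w\|\le1/20. \tag{B.1}$$

*Step 2: its tangential components are small.* Let $\hat c=c(x)+e$ and $V=\|s\|+\rho P(\hat c)$. For every $u\in\mathbb R^m$,

$$-8\varepsilon^2\le\Psi_{P,\rho}\big(U(s+u)+\hat c\big)-V-\langle\hat s,u\rangle\le\frac{\|u\|^2}{2\|s\|}. \tag{B.2}$$

The upper bound follows by taking $c'=\hat c$. For the lower bound, take any $c'$ with $\|c'\|\le2\varepsilon$ and add the inequalities

$$\|U(s+u)+\hat c-c'\|\ge\|s\|+\langle\hat s,u\rangle-\langle U\hat s,c'-\hat c\rangle,$$

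$$\rho P(c')\ge\rho P(\hat c)+\langle U\lambda,c'-\hat c\rangle.$$

Then use (B.1) and $\|c'-\hat c\|\le4\varepsilon$.

Let $v$ be a unit vector in $\operatorname{span}\{\mathbf e_{j_0},\dots,\mathbf e_{j_N}\}$ orthogonal to $w$. Take $u_\pm=(b/\tau)Aq-U^\top e\pm bv$. Then $\|u_\pm\|\le2.01b$ and

$$U(s+u_\pm)+\hat c=U(aw\pm bv).$$

Lemma 2.4 applies to these two points. Together with (B.2) and (2.1), it gives

$$2b\,|\langle\hat s,v\rangle|\le9\varepsilon^2+3b^2/a\le4b^2/a.$$

By (B.1) and (2.1),

$$a\,|\langle\lambda,v\rangle|\le3b. \tag{B.3}$$

*Step 3: no $Z_i$ lies in $[\frac12,1)$.* A normal vector to the $z$-block is a normal vector to the box plus $\nu\mathbf 1$, with $\nu\ge0$. Choose one that attains the residual.

If $\nu>0$, the sum constraint is active, so some coordinate outside $\{j_1,\dots,j_N\}$ is positive. In that coordinate the derivative of $\mathcal L$ is zero and the box normal is nonnegative. Hence $\nu\le\varepsilon$.

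Whenever $Z_i<1$, the box normal in coordinate $j_i$ is nonpositive. For such $i$,

$$-\frac\gamma2\le-2\varepsilon r\le r\frac{\partial\mathcal L}{\partial z_{j_i}}=-\gamma\sigma(Q_{i-1})-25b\,\sigma(Z_i)+\frac\pi2\sigma'(Z_i-\tfrac14)\,a\langle\lambda,\partial_iw\rangle. \tag{B.4}$$

By (B.3), the last term is at most $24b$. If $Z_i\in[\frac12,1)$, the right side is at most $-b$, which contradicts (B.4).

*Step 4: every $Z_i$ equals one.* Suppose not, and let $i$ be the first index with $Z_i<1$. Then $Z_i<\frac12$ and $w=\mathbf e_{j_{i-1}}$. The last term of (B.4) vanishes, so $\sigma(Q_{i-1})\le\frac12$.

The gradient of $\mathcal L$ in $q$ is

$$-\frac b\tau A^\top\Big(\lambda+\frac g{500}\Big),\qquad g=\sum_{l=1}^N\sigma'(Q_{l-1})Z_l\,\mathbf e_{j_{l-1}}.$$

At most $16$ of the $Q_l$ exceed $\frac14$, so $\|g\|\le20$. By stationarity in $q$, there is $\nu'\ge0$, which is zero unless $\|q\|=\tau$, such that

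$$\|\nu'Aq-w\|\le\frac1{20}+\frac{20}{500}+\frac{\varepsilon\tau}b<\frac1{10}.$$

Thus $\nu'>0$ and $\|q\|=\tau$. Consequently $Q_{i-1}=\langle Aq/\tau,w\rangle\ge9/11$. This gives $\sigma(Q_{i-1})=1$, a contradiction. ∎

### B.4 The cost of hitting rows

*Proof of Lemma 2.6.* Condition on the labels and on the internal randomness of the algorithm. Put $\beta=b/\tau=2000\varepsilon$ and $B_i=W_i-\beta A$. By (2.2), each query can be answered from the following information:

(a) the exact product $Aq$, and the vectors $A^\top\mathbf e_j$ for all rows $j$ hit by this query;

(b) three products with one of the matrices $B_i$ or its transpose.

We prove the bound for every procedure with $T$ such rounds. Let $\mathbb P$ be the joint law of $A$ and the transcript. Let $\mathbb P_0$ be the law when $B_i=W_i$ and (a) is unchanged.

*The divergence.* Fix $A$. The answers in (a) are then determined by the past. A product in (b) reveals the projection of $B_i$ onto a subspace of matrices that is chosen from the past. Orthogonalize this subspace against those already observed for the same sample. Conditionally on the past, the new projection is Gaussian with covariance $I/m$ on the new subspace. Its mean is the projection of $-\beta A$ under $\mathbb P$, and zero under $\mathbb P_0$.

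The chain rule therefore gives

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=\frac{m\beta^2}2\,\mathbb E\sum_i\|\Pi_{\mathcal V_i}A\|_F^2,$$

where $\mathcal V_i$ is the total subspace observed for sample $i$.

Let $\Pi_{\rm l}$ and $\Pi_{\rm r}$ project onto the spans of the left and right query vectors for that sample. Then $\Pi_{\mathcal V_i}A=\Pi_{\rm l}A+(I-\Pi_{\rm l})A\Pi_{\rm r}$. Its squared Frobenius norm is at most $\operatorname{rank}\Pi_{\rm l}+\operatorname{rank}\Pi_{\rm r}$. Summing over samples,

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\tfrac32m\beta^2T. \tag{B.5}$$

*Hits under $\mathbb P_0$.* Only (a) involves $A$, so we may generate $A$ as it is queried. At any time its action is known between an input subspace and an output subspace. It is uniformly distributed between their orthogonal complements.

Let $g_1,\dots,g_T$ be independent standard Gaussian vectors. If round $k$ uses a new input direction, generate its image by normalizing the projection of $g_k$ onto the complement of the output subspace. Generate revealed rows using independent randomness. The output subspace then always lies in the sum of $\mathcal G=\operatorname{span}\{g_1,\dots,g_T\}$ and the span of the $\mathbf e_j$ for revealed rows.

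Suppose the first $H$ distinct rows hit are $i_1,\dots,i_H$, with ties ordered by index. Let $\Pi_l$ project onto the orthogonal complement of $\mathbf e_{i_1},\dots,\mathbf e_{i_{l-1}}$. At the first hit of $i_l$, the vector $\Pi_lAq/\tau$ belongs to $\Pi_l\mathcal G$. It has norm at most one, and its $i_l$-th coordinate exceeds $\frac14$. Therefore

$$\|\Pi_{\Pi_l\mathcal G}\,\mathbf e_{i_l}\|>\tfrac14\qquad(l=1,\dots,H). \tag{B.6}$$

For a fixed list of indices, (B.6) depends only on $\mathcal G$. By rotation invariance, we may compute its probability by fixing $\mathcal G$ and replacing the $\mathbf e_{i_l}$ by a uniform orthonormal frame.

Given its predecessors, the $l$-th frame vector is uniform on the unit sphere of a space of dimension at least $m/2$. Its projection onto the fixed subspace $\Pi_l\mathcal G$ has mean norm at most $\sqrt{2T/m}\le\frac18$. By (F1), each condition in (B.6) has conditional probability at most $2\exp(-c_1m/128)$.

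There are at most $m^H$ lists. For large $m$, we obtain

$$\mathbb P_0(\text{at least $H$ rows are hit})\le\exp(-c_1mH/256).$$

Combining this with (B.5) and (F3) proves the lemma. ∎

### B.5 Main theorem

*Proof of Theorem 2.1.* Draw $A$ from Haar measure, and independently draw distinct labels uniformly at random. We may assume that the output lies in $X$, since projection does not increase distances to points of $X$. At most $T$ samples are used. By (F2), removing the conditioning on $\|W_i\|$ changes probabilities by at most $T\exp(-m/2)$. We work with unconditioned noise.

For $x\in X$, let
$$\mathcal S(x)=\{j:z_j>r/4\text{ or }(Aq)_j>\tau/4\}.$$
The definition of $X$ gives $|\mathcal S(x)|\le4N+20$.

For $0\le i<N$, define the $i$-th truncated instance by setting $\vartheta_l=0$ and deleting the $l$-th term of the sum in (2.2), for every $l>i$. This instance does not depend on $j_{i+1},\dots,j_N$. Suppose a query at $x$ does not hit row $j_i$, and $\mathcal S(x)$ contains none of these later labels. Then the original and truncated instances return the same answer.

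Let $F_i$ be the event that, in the run on the $i$-th truncated instance, a later label belongs to $\mathcal S(x)$ for some query point or for the output. That run does not use the later labels, so

$$\mathbb P\Big(\bigcup_iF_i\Big)\le\frac{N^2(T+1)(4N+20)}{m-N}\le C\varepsilon.$$

Take $H=\lfloor N/2\rfloor$. Since $T\le c_0N\varepsilon^{-2}$, Lemma 2.6 bounds the probability of hitting $H$ rows by $C(c_0+1/m)$.

Suppose that fewer than $H$ rows are hit and no $F_i$ occurs. Then some row $j_i$ with $i<H$ is never hit. By induction on the queries, the run agrees with the run on the $i$-th truncated instance. Its output therefore has $Z_l\le\frac14$ for all $l>i$. By Lemma 2.5, its distance from every certified point is at least

$$\tfrac34\,r\sqrt{N/2}\ge\frac3{4\sqrt2}>\frac12.$$

For small $c_0$ and $\varepsilon_0$, the exceptional probabilities sum to at most $1/4$. Averaging over $A$ and the labels gives a fixed instance with the stated property. ∎

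## C Dual Updates: The Upper Bound

Write $d_k=x_{k+1}-x_k$. The parameter choices give

$$\eta_k\le\bar\eta\tau\mu_k,\qquad\alpha_{k+1}^{-1}-\alpha_k^{-1}\le\tfrac13,\qquad\sum_{k<K}\tau\mu_k^3\le C\ell_K. \tag{C.1}$$

In particular, Lemma A.1 applies to each sequence $(\theta_k^j)_k$. All second moments below are finite by induction on $k$.

### C.1 One iteration inequality

*Proof of Lemma 3.3.* All averages lie in $B$. Replacing $\mu_{k+1}$ by $\mu_k$ in $Y_{k+1}$ therefore changes it by at most $\Lambda^2(\mu_k-\mu_{k+1})$. We make this replacement and abbreviate $\mu=\mu_k$.

Put $h^j=\theta_k^j(\lambda_k-\bar\lambda_k^j)$, so that $y_{k+1}-y_k=-\sum_j\omega_jh^j$. By Cauchy–Schwarz, $\|y_{k+1}-y_k\|^2\le\frac14\sum_j\omega_j\|h^j\|^2$. Also $\nabla\varphi_\mu(u_k+\mu y_k)=\lambda_k$.

By smoothness of $\varphi_\mu$, the last two terms of the potential increase by at most

$$\langle\lambda_k,u_{k+1}-u_k\rangle+\frac{\|u_{k+1}-u_k\|^2}\mu-\mu\sum_j\omega_j\langle\lambda_k-\bar\lambda_k^j,h^j\rangle+\frac{3\mu}4\sum_j\omega_j\|h^j\|^2.$$

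Since $\theta_k^j\le1$, the two sums contribute at most $-\frac\mu4\sum_j\omega_jD_k^j$ in expectation.

Next,
$$u_{k+1}-u_k=\tilde c(x_{k+1},\zeta)-\tilde c(x_k,\zeta)+\alpha_k(\tilde c(x_k,\zeta)-u_k).$$
Its conditional mean is $c(x_{k+1})-c(x_k)-\alpha_k(u_k-c(x_k))$. Its second moment is at most $2M^2S_k+2\alpha_k^2(M^2+\mathcal U_k)$.

The projection step gives $\langle g_k,d_k\rangle\le-\|d_k\|^2/\eta_k$. Smoothness of $f+\langle\lambda_k,c\rangle$ and Young's inequality then yield

$$\mathbb E\big[f(x_{k+1})-f(x_k)+\langle\lambda_k,c(x_{k+1})-c(x_k)\rangle\big]\le-\Big(\frac1{2\eta_k}-\frac L2\Big)S_k+\frac{\eta_k}2\mathcal E_k.$$

For $\bar\eta\le1/(2L+8M^2)$, we have $L/2+2M^2/\mu\le1/(4\eta_k)$. The remaining terms satisfy

$$\alpha_k\Lambda\sqrt{\mathcal U_k}+\frac{2\alpha_k^2}\mu(M^2+\mathcal U_k)\le C(\tau\mu\,\mathcal U_k+\tau\mu^3).$$

Adding these bounds proves the lemma. ∎

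### C.2 Variance control

*Proof of Lemma 3.4.* Let $p_k^j=\mathbb E\|g_k^j-\mathbb E_\xi G_k^j(\xi)\|^2$, where $\xi$ is independent of the run. Step 5 multiplies the previous error by $1-\theta_k^j$ and adds a conditionally centered term. Hence

$$p_{k+1}^j\le(1-\theta_k^j)p_k^j+v_k^j,\qquad v_k^j=\mathbb E\|G_{k+1}^j(\xi)-(1-\theta_k^j)G_k^j(\xi)\|^2.$$

For $j=0$, we have $\theta_k^0=1$, and so $p_k^0\le M^2D_k^0$. This also holds at $k=0$.

For $1\le j<\infty$, Step 2 gives the identity

$$\Delta_{k+1}^j-(1-\theta_k^j)\Delta_k^j=(\theta_k^{j-1}-\theta_k^j)(\lambda_k-\bar\lambda_k^{j-1}).$$

Since $\theta_k^j\le\theta_k^{j-1}\le2\theta_k^j$, the squared coefficient is at most $\theta_k^j\theta_k^{j-1}$. In the definition of $v_k^j$, add and subtract $(1-\theta_k^j)\tilde\nabla c(x_{k+1},\xi)^\top\Delta_k^j$. Using $\|\Delta_k^j\|\le2\Lambda$, we obtain

$$v_k^j\le2M^2\theta_k^jD_k^{j-1}+8M^2\Lambda^2S_k.$$

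For these levels $p_0^j=0$, and $v_k^j=0$ when $j>J_k$.

For $j=\infty$, the identity $\Delta_{k+1}^\infty-(1-\alpha_k)\Delta_k^\infty=\alpha_k\lambda_k$ similarly gives $v_k^\infty\le2L^2(\alpha_k^2+S_k)$. Also $p_0^\infty\le M^2$.

At most $J_k+2\le2\ell_k$ levels contribute at time $k$, so $\mathcal E_k\le2\ell_k\sum_{j\le\infty}p_k^j$. Apply Lemma A.1 to each level $j\ge1$ with the decreasing weights $\eta_k\ell_k$. Since $\sum_{j=1}^{J_k}1/\theta_k^j\le4/\alpha_k$,

$$\sum_{k<K}\eta_k\mathcal E_k\le C+C\sum_{k<K}\eta_k\ell_k\Big(\alpha_k+\frac{S_k}{\alpha_k}+\sum_{j\le J_k}D_k^j\Big).$$

The three coefficients satisfy

$$\eta_k\ell_k\alpha_k\le\tau\mu_k^3,\qquad\frac{\eta_k\ell_k}{\alpha_k}\le\frac{\bar\eta}{\eta_k},\qquad\eta_k\ell_k\le16\bar\eta\mu_k\omega_j\quad(j\le J_k).$$

With (C.1), this proves the required bound on $\sum_k\eta_k\mathcal E_k$.

In the same way, $\mathcal U_{k+1}\le(1-\alpha_k)\mathcal U_k+2M^2(\alpha_k^2+S_k)$ and $\mathcal U_0\le M^2$. Lemma A.1 with weights $\tau\mu_k$ gives

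$$\sum_{k<K}\tau\mu_k\mathcal U_k\le C+C\sum_{k<K}\frac{\alpha_k^2+S_k}{\mu_k}\le C\ell_K+C\bar\eta\sum_{k<K}\frac{S_k}{\eta_k}.\qquad∎$$

### C.3 Main theorem

*Proof of Theorem 3.1.* We have $Y_k\ge\inf_Xf$ and $\mathbb EY_0\le f(x_0)+\Lambda M$. Sum Lemma 3.3 and insert Lemma 3.4. Fixing a sufficiently small $\bar\eta$, we obtain

$$\sum_{k<K}\big(\mathcal D_k+\eta_k\mathcal E_k+\tau\mu_k\mathcal U_k\big)\le C\ell_K.$$

Divide by $K\eta_K$, and use $\tau K\ge1$ and $K^{-1}\sum_{k<K}\mu_k^2\le3(\tau K)^{-2/3}$. This gives

$$\frac1K\sum_{k<K}\Big(\frac{S_k}{\eta_k^2}+\mathcal E_k+\mathcal U_k+\mu_k^2\Big)\le C\ell_K^4(\tau K)^{-2/3}. \tag{C.2}$$

Since $-g_k-d_k/\eta_k\in N_X(x_{k+1})$ and $L\le1/\eta_k$,

$$\mathbb ER(x_{k+1},\lambda_k)^2\le8S_k/\eta_k^2+2\mathcal E_k.$$

Let $e_k=u_k+\mu_ky_k-c(x_{k+1})$. Then $\lambda_k=\Pi_B((c(x_{k+1})+e_k)/\mu_k)$, and

$$\|e_k\|\le\|u_k-c(x_k)\|+\tau\Lambda\mu_k+M\|d_k\|.$$

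Lemma A.2 and (C.2) prove the first assertion.

If $\tilde c=c$, then $u_k=c(x_k)$. Since $\eta_k\le\tau$, we have $\|e_k\|/\tau\le\Lambda\mu_k+M\|d_k\|/\eta_k$. The second assertion follows from (C.2). ∎

## D Extensions

*Proof of Theorem 4.1.* Let $\Phi=f+\varphi_\mu\circ c$. This function is $(L+M^2/\mu)$-smooth on $X$, and $\mathbb EG(x,\xi)=\nabla\Phi(x)$. Write $d_k=x_{k+1}-x_k$, $\lambda_k=\lambda(x_k)$ and $r_k=g_k-\nabla\Phi(x_k)$. Define

$$S=\sum_{k<K}\mathbb E\|d_k\|^2,\qquad\mathcal E=\sum_{k<K}\mathbb E\|r_k\|^2,\qquad V=\sum_{k<K}\mathbb E\|\lambda_{k+1}-\lambda_k\|^2.$$

Constants below are independent of $\bar\eta$ until it is fixed. For small $\bar\eta$, the descent inequality for $\Phi$ gives

$$S\le C(\eta+\eta^2\mathcal E). \tag{D.1}$$

By (A1) and (A2),

$$\mathbb E_\xi\|G(x_{k+1},\xi)-G(x_k,\xi)\|^2\le C\big(\|d_k\|^2+\|\lambda_{k+1}-\lambda_k\|^2\big). \tag{D.2}$$

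Consequently,
$$\mathbb E\|r_{k+1}\|^2\le(1-\alpha)\mathbb E\|r_k\|^2+C\,\mathbb E\big[\alpha^2+\|d_k\|^2+\|\lambda_{k+1}-\lambda_k\|^2\big].$$
Since $\mathbb E\|r_0\|^2\le L^2\alpha$, summation yields

$$\mathcal E\le C\big(1+\alpha K+(S+V)/\alpha\big). \tag{D.3}$$

The Lipschitz bound $V\le CS/\mu^2$ is too weak here, so we use monotonicity. Firm nonexpansiveness of $\Pi_B$ gives
$$\langle\lambda_{k+1}-\lambda_k,c(x_{k+1})-c(x_k)\rangle\ge\mu\|\lambda_{k+1}-\lambda_k\|^2.$$
Expanding $c$ to first order at both endpoints, we obtain

$$\langle\nabla\Phi(x_{k+1})-\nabla\Phi(x_k),d_k\rangle\ge\mu\|\lambda_{k+1}-\lambda_k\|^2-L\|d_k\|^2. \tag{D.4}$$

Nonexpansiveness of $\Pi_X$ gives $\|d_{k+1}\|\le\|d_k-\eta(g_{k+1}-g_k)\|$. Thus

$$2\langle g_{k+1}-g_k,d_k\rangle\le\frac{\|d_k\|^2-\|d_{k+1}\|^2}\eta+\eta\|g_{k+1}-g_k\|^2. \tag{D.5}$$

The conditional mean of $g_{k+1}-g_k$ is $\nabla\Phi(x_{k+1})-\nabla\Phi(x_k)-\alpha r_k$. By (D.2), its conditional second moment is at most
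$$C\big(\|d_k\|^2+\|\lambda_{k+1}-\lambda_k\|^2+\alpha^2+\alpha^2\|r_k\|^2\big).$$

Take expectations in (D.5) and sum. Using (D.4), Young's inequality and $\mathbb E\|d_0\|^2\le L^2\eta^2$, we get

$$\mu V\le C\big(\eta+S+\alpha^2\mathcal E+\eta V+\eta\alpha^2K\big).$$

We have $\alpha^2K\le2$, and $C\eta\le\mu/2$ for small $\bar\eta$. With (D.1), this gives $\mu(S+V)\le C(\eta+(\eta^2+\alpha^2)\mathcal E)$. Substituting into (D.3),

$$\mathcal E\le C\varepsilon^{-3/2}+C(\bar\eta^2+\varepsilon)\mathcal E.$$

For small $\bar\eta$ and $\varepsilon$, the last term can be absorbed. Fix such an $\bar\eta$. Then $\mathcal E/K\le C\varepsilon^2$, and (D.1) gives $S/(\eta^2K)\le C\varepsilon^2$.

Finally, the projection step gives $R(x_{k+1},\lambda_{k+1})\le2\|d_k\|/\eta+\|r_k\|$, which proves stationarity. Lemma A.2 with $e=0$ proves feasibility. ∎
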